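# A converse of the min-sup duality theorem for bounded convex infinite problems in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be a separable real Banach space and $\mathcal G$ a family of lower semicontinuous proper convex functions on $X$ containing the norm. We consider convex infinite problems with any number of unknowns, each confined to a ball of $X$, whose data are obtained by evaluating members of $\mathcal G$ at translated linear combinations of the unknowns. We prove that all these problems have zero Lagrangian duality gap, with primal attainment when the value is finite, if and only if there is a linear projection $\Pi$ of $X^{**}$ onto $X$ such that $g\circ\Pi\le g^{**}$ for all $g\in\mathcal G$. Thus compactness is necessary, up to a linear retraction, for min-sup duality on such a class. It suffices to test countable problems in which each constraint involves only the difference of two unknowns. As an application, a separable space admitting a vector-valued invariant mean of norm one on $\mathbb Z$ is 1-complemented in its bidual, with no approximation property assumed. Finally, we show that testing problems with finitely many unknowns does not suffice.

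**Keywords** Convex infinite programming · Duality · Contractive projections

**Mathematics Subject Classification** Primary 90C25; Secondary 49N15 · 46N10 · 46B20

## 1 Introduction

Given a non-empty closed convex subset $C$ of a real separated locally convex space, and lower semicontinuous (lsc) convex functions $f,f_t$, $t\in T\neq\emptyset$, with values in $\mathbb R\cup\{+\infty\}$, consider the problem

$$(P)\quad \inf_x f(x),\ \text{ s.t. } x\in C,\ f_t(x)\le 0,\ t\in T,$$

and its *Lagrangian dual*

$$(D)\quad \sup_\lambda\ \inf_{x\in C}\Big(f(x)+\sum_{t\in\operatorname{supp}\lambda}\lambda_tf_t(x)\Big),\ \text{ s.t. }\lambda\in\mathbb R^{(T)}_+ .$$

Here $\mathbb R^{(T)}$ is the space of finitely supported real functions on $T$. Excluding $\lambda=0$ gives the *surrogate dual* $(\Delta)$. Replacing $C$ by $C\cap\bigcap_{t\in T}\operatorname{dom}f_t$ gives the *perturbational dual* $(Q)$. The optimal values satisfy

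$$\sup(\Delta)\le\sup(D)\le\sup(Q)\le\inf(P).\tag{1.1}$$

We say that $(P)$ has the *min-sup property* if either $\sup(\Delta)=+\infty$ or $\min(P)=\sup(\Delta)\in\mathbb R$.

Goberna, López and Volle [9, Theorem 2] proved this property for proper data when some Lagrangian is weakly inf-locally compact on $C$ and the common recession cone of the data is a linear space. Their result extends the Clark–Duffin theorem [7]. Unlike its predecessor in [8], it does not assume that $(P)$ is consistent, so it also solves infinite systems of inequalities.

Later work treats restricted supports of the multipliers under similar hypotheses [6], and enlarged duals or biconjugate relaxations under Slater-type conditions [5,14]. There are also closedness criteria for an individual problem ([2], [9, Theorem 3]). These do not tell whether compactness is really needed. In $L^1$, for instance, Bukhvalov and Lozanovskii [4] obtained intersection and minimax theorems for bounded convex sets which are closed in measure but need not be weakly compact. Their method is to use compactness in the bidual and then project back.

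The gap of a single problem may vanish by accident, so we pose the question for classes of problems. We fix a family $\mathcal G$ of lsc proper convex functions on a separable Banach space $X$, containing the norm, and consider all problems with bounded unknowns that can be written with it. Our main result is that the method just described is the only possible one. *The whole class has the min-sup property if and only if a single linear projection $\Pi:X^{**}\to X$ satisfies $g\circ\Pi\le g^{**}$ for all $g\in\mathcal G$.* Moreover, such a projection already exists if there is no gap for countable systems of constraints on differences $x_i-x_j$. These systems impose no linearity, and each of them involves only a separable part of the bidual.

The proof borrows two ideas. One is the integration over a Hilbert cube with which Godefroy and Kalton [12] linearize Lipschitz liftings. The other is the elimination of unknowns one at a time, used for equationally compact algebras by Mycielski and Ryll-Nardzewski [19]. The result itself is a convex counterpart of Warfield's description of algebraically compact modules as direct summands of compact ones [22].

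Section 2 introduces the class of problems and derives the sufficiency of the projection from [9]. Section 3 proves the converse (Theorem 1). Section 4 contains two applications to separable spaces. If $X$ does not contain $\ell_1$, weak$^*$ compactness itself is necessary (Corollary 1). Corollary 2 removes the metric approximation property from a characterization by invariant means given in [13]. Section 5 shows that infinitely many unknowns are indispensable (Theorem 2), and that each additional unknown gives a strictly stronger property (Theorem 3).

## 2 The projection property

From now on $X$ is a real Banach space with closed unit ball $B_X$, regarded as a subspace of $X^{**}$. We write $\Gamma(X)$ for the set of lsc proper convex functions on $X$, and $[g\le r]$ for a sublevel set.

For $g\in\Gamma(X)$, the biconjugate $g^{**}$ is taken on $X^{**}$. It is proper, convex and $w^*$-lsc, it extends $g$, and its epigraph is the $w^*$-closure of $\operatorname{epi}g$. In particular,

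$$g^{**}(z)<r\ \Longrightarrow\ z\in\operatorname{cl}^{w^*}[g\le r].\tag{2.1}$$

The biconjugate of the norm of $X$ is the norm of $X^{**}$.

Throughout the paper, $\mathcal G$ is a subset of $\Gamma(X)$ *containing the norm*. Given a non-empty set $I$, $\alpha\in\mathbb R^{(I)}$ and $x\in X^I$, we put $\alpha\cdot x:=\sum_i\alpha_ix_i$. The components $x_i$ are called the *unknowns*.

**Definition 1** A problem $(P)$ on the product space $X^I$ is a *$\mathcal G$-problem* if

$$C=\prod_{i\in I}\rho_iB_X,\qquad \rho_i\in\mathbb R_+,\tag{2.2}$$

and each of the functions $f,f_t$ has the form

$$h(x)=\sum_{l=1}^m\theta_l\,g_l(\alpha_l\cdot x-a_l)-r,\tag{2.3}$$

where $m\ge0$, $\theta_l>0$, $g_l\in\mathcal G$, $\alpha_l\in\mathbb R^{(I)}$, $a_l\in X$ and $r\in\mathbb R$.

If $Z$ is a linear space with $X\subset Z\subset X^{**}$, a *projection* of $Z$ onto $X$ is a linear map $Z\to X$ fixing every point of $X$.

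**Definition 2** A projection $L$ of $Z$ onto $X$ is a *$\mathcal G$-projection* if $g(Lz)\le g^{**}(z)$ for all $g\in\mathcal G$ and $z\in Z$.

Since $\mathcal G$ contains the norm, a $\mathcal G$-projection has norm at most one.

We use the following case of [9, Theorem 2]: *if $C$ is weakly compact and $f,f_t$ are lsc, proper and convex, then $(P)$ has the min-sup property.*

**Proposition 1** *Assume that for each $z\in(X^{**})^I$ there is a $\mathcal G$-projection of $X+\operatorname{span}\{z_i:i\in I\}$ onto $X$. Then every $\mathcal G$-problem on $X^I$ has the min-sup property.*

*Proof* Suppose that $\sup(\Delta)<+\infty$. Then $\inf_C(f+f_t)<+\infty$ for each $t$, so all the data are proper.

Give $(X^{**})^I$ the product of the $w^*$-topologies. Extend each function $h$ in (2.3) to an lsc convex function $\widehat h$ on this space by replacing $g_l$ with $g_l^{**}$. Together with the compact set $\widehat C:=\prod_i\rho_iB_{X^{**}}$, this defines a problem $(\widehat P)$, with surrogate dual $(\widehat\Delta)$.

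Let $z\in\widehat C$ and let $L$ be the corresponding $\mathcal G$-projection. The point $x:=(Lz_i)_{i\in I}$ belongs to $C$, and $h(x)\le\widehat h(z)$ for all the data $h$. Hence each Lagrangian has the same infimum on $C$ as its extension has on $\widehat C$. It follows that

$$\sup(\Delta)=\sup(\widehat\Delta)=\min(\widehat P)\in\mathbb R.$$

If $z$ is optimal for $(\widehat P)$, the associated point $x$ is feasible for $(P)$ and $f(x)\le\sup(\Delta)$. We conclude by (1.1). □

*Example 1* Let $X=Y^*$ and let $\mathcal G$ consist of $\sigma(X,Y)$-lsc functions. The restriction map $\Pi z:=z|_Y$ is a $\mathcal G$-projection of $X^{**}$ onto $X$. Indeed, $g\circ\Pi$ is a $w^*$-lsc extension of $g$, so it is majorized by $g^{**}$.

*Example 2* If $X^*\subset\mathcal G$, a $\mathcal G$-projection of $X^{**}$ onto $X$ must be the identity. So one exists exactly when $X$ is reflexive.

*Example 3* Let $X=L^1[0,1]$ and let $\Pi$ assign to a finitely additive measure its countably additive part. By [4] (see also [15, Sect. IV.3]), $\Pi(\operatorname{cl}^{w^*}A)=A$ for every bounded convex set $A$ which is closed in measure. By (2.1), $\Pi$ is a $\mathcal G$-projection for the family of all $g\in\Gamma(X)$ whose sublevel sets are of this kind. Since $B_X$ has no extreme points, it is not compact in any separated locally convex topology. So a converse of the min-sup theorem has to allow for a projection.

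## 3 The min-sup property

The converse will use only the following constraint systems.

**Definition 3** A *network $\mathcal G$-system* is a system

$$\sigma=\big\{g_t\big(\beta_t(x_{i_t}-x_{j_t})-a_t\big)\le r_t,\ t\in T;\ \ x\in C\big\},\tag{3.1}$$

with $C$ as in (2.2), $g_t\in\mathcal G$, $\beta_t>0$, $i_t,j_t\in I$, $a_t\in X$ and $r_t\in\mathbb R$. It is *countable* if $I$ and $T$ are at most countable. It is *finitely consistent* if each finite set of its inequalities has a solution in $C$.

We shall construct a $\mathcal G$-projection from the condition

$$\text{every finitely consistent countable network }\mathcal G\text{-system is consistent.}\tag{3.2}$$

### 3.1 Network systems and linearization

**Lemma 1** *Assume that* (3.2) *holds. Let $I$ and $T$ be countable, and let $z\in(X^{**})^I$ satisfy*

$$g_t^{**}\big(\beta_t(z_{i_t}-z_{j_t})-a_t\big)\le r_t,\quad t\in T,$$

*with data as in Definition 3. Then the same inequalities have a solution in $X^I$.*

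*Proof* Consider unknowns $x_i$, $i\in I$, and $y_{t,m}$, $(t,m)\in T\times\mathbb N$, with the bounds $\|x_i\|\le\|z_i\|$ and $\|y_{t,m}\|\le\|z_{i_t}\|+1$. Impose the inequalities

$$\|y_{t,m}-x_{i_t}\|\le\tfrac1m,\qquad g_t\big(\beta_t(y_{t,m}-x_{j_t})-a_t\big)\le r_t+\tfrac1m.\tag{3.3}$$

This is a countable network $\mathcal G$-system. We check that it is finitely consistent.

By (2.1), $z_{i_t}-z_{j_t}$ lies in the $w^*$-closure of the convex set

$$K_{t,m}:=\{d\in X: g_t(\beta_td-a_t)\le r_t+1/m\}.$$

Let $S\subset T\times\mathbb N$ be finite. By Goldstine's theorem, the origin of $X^S$ lies in the weak closure of the convex set

$$\big\{(x_{i_t}-x_{j_t}-d_{t,m})_{(t,m)\in S}:\ x_i\in\|z_i\|B_X,\ d_{t,m}\in K_{t,m}\big\},$$

and therefore in its norm closure. Choose $x_i$ and $d_{t,m}$ such that $\|x_{i_t}-x_{j_t}-d_{t,m}\|\le1/m$ on $S$. Put $y_{t,m}:=x_{j_t}+d_{t,m}$ on $S$, and $y_{t,m}:=0$ elsewhere. All the bounds are respected, and (3.3) holds on $S$.

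By (3.2), the whole system (3.3) has a solution. Letting $m\to\infty$ and using the lower semicontinuity of $g_t$, we see that its part $x$ is as required. □

The next proof first produces a nonlinear map, and then linearizes it by the averaging device of [12].

**Lemma 2** *Assume that $X$ is separable and that* (3.2) *holds. For each sequence $(g_n,z_n)$ in $\mathcal G\times X^{**}$ there is a projection $L$ of $Z_0:=X+\operatorname{span}\{z_n:n\in\mathbb N\}$ onto $X$ such that*

$$\|L\|\le1\quad\text{and}\quad g_n(Lz_n)\le g_n^{**}(z_n),\quad n\in\mathbb N.\tag{3.4}$$

*Proof* We may suppose that $Z_0\ne X$. Put $r_n:=g_n^{**}(z_n)$; inequalities with $r_n=+\infty$ are omitted below.

The norm closure $Z$ of $Z_0$ is separable. Take a countable dense $\mathbb Q$-linear subspace $\Omega$ of $Z$ which contains all the $z_n$ and a dense subset of $X$. Consider, in the unknowns $x_u$, $u\in\Omega$, the inequalities

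$$\|x_u-x_{u'}-a\|\le\|u-u'-a\|,\qquad u,u'\in\Omega,\ a\in\Omega\cap X,$$

$$g_n\big(m(x_{u+z_n/m}-x_u)\big)\le r_n,\qquad u\in\Omega,\ m,n\in\mathbb N.$$

Their biconjugate versions are solved by $x_u=u$. By Lemma 1, they have a solution in $X^\Omega$.

Taking $a=0$ shows that $u\mapsto x_u$ is nonexpansive, and taking $u=u'+a$ shows that $x_{u'+a}=x_{u'}+a$. By density and lower semicontinuity, this map extends to a nonexpansive map $R:Z\to X$ such that

$$R(u+a)=R(u)+a,\qquad m\big(R(u+z_n/m)-R(u)\big)\in[g_n\le r_n]\tag{3.5}$$

for all $u\in Z$, $a\in X$ and $m,n\in\mathbb N$.

Let $V$ be an algebraic complement of $X$ in $Z_0$. It has a finite or countable algebraic basis $(v_k)_{k\in N}$, which we scale so that $\sum_k\|v_k\|<+\infty$. Give $H:=[0,1]^N$ the product Lebesgue measure, and put $v(s):=\sum_ks_kv_k\in Z$ for $s\in H$. The Bochner integrals

$$\Phi(u):=\int_HR\big(u+v(s)\big)\,ds,\qquad \Psi_k(u):=\int_HR\big(u+v(s)-s_kv_k\big)\,ds$$

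define nonexpansive maps from $Z$ into $X$. Fubini's theorem gives

$$\Phi(u+\eta v_k)=\int_\eta^{1+\eta}\Psi_k(u+\xi v_k)\,d\xi,\qquad\eta\in\mathbb R.$$

So the derivative of $\Phi$ at $u$ along $v_k$ exists and equals $\Psi_k(u+v_k)-\Psi_k(u)$, which is continuous in $u$. Hence $\Phi$ is continuously differentiable on the span of any finitely many $v_k$. Moreover, $\Phi(u+a)=\Phi(u)+a$ for $a\in X$. Consequently the norm limit

$$Lz:=\lim_{m\to\infty}m\big(\Phi(z/m)-\Phi(0)\big)$$

exists for each $z\in Z_0=X\oplus V$, and defines a projection onto $X$ with $\|L\|\le1$.

Finally, by (3.5), $m(\Phi(z_n/m)-\Phi(0))$ is the mean of a function with values in the closed convex set $[g_n\le r_n]$. It therefore belongs to this set, and so does $Lz_n$. □

### 3.2 Passing to the whole bidual

The projections given by Lemma 2 need not be compatible with each other, and their $w^*$-limits need not take values in $X$. We get around this by sending the points of $X^{**}$ into $X$ one at a time.

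**Lemma 3** *Assume that $X$ is separable and that the conclusion of Lemma 2 holds for every sequence in $\mathcal G\times X^{**}$. Then there is a $\mathcal G$-projection of $X^{**}$ onto $X$.*

*Proof* Let $\mathcal S$ be the set of linear maps $S:X^{**}\to X^{**}$ which fix every point of $X$ and satisfy $g^{**}\circ S\le g^{**}$ for all $g\in\mathcal G$. It contains the identity and is stable under composition. It is also a closed subset of the compact space

$$\mathcal K:=\prod_{z\in X^{**}}\big(\|z\|B_{X^{**}},w^*\big).$$

We claim that

$$\text{for each }z_0\in X^{**}\text{ there is }S\in\mathcal S\text{ with }Sz_0\in X.\tag{3.6}$$

For a finite set $F\subset\mathcal G\times X^{**}$, let $Z_F$ be the span of $X$, $z_0$ and the second components of the elements of $F$. Let $\mathcal L_F$ be the set of projections $L$ of $Z_F$ onto $X$ such that $\|L\|\le1$ and $g(Lz)\le g^{**}(z)$ for $(g,z)\in F$. Consider the norm closed sets

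$$A_F:=\operatorname{cl}\{Lz_0:L\in\mathcal L_F\}\subset X.$$

Any countably many of them have a common point: apply (3.4) to the union of the corresponding sets $F$, together with the pair $(\|\cdot\|,z_0)$. Since $X$ is a Lindelöf space, there is a point $x_0$ which belongs to all the $A_F$.

For each $F$ and $\varepsilon>0$, choose $L_{F,\varepsilon}\in\mathcal L_F$ with $\|L_{F,\varepsilon}z_0-x_0\|<\varepsilon$. Extended by zero outside $Z_F$, these maps form a net in $\mathcal K$, directed by increasing $F$ and decreasing $\varepsilon$. Let $S$ be a cluster point of this net.

Every $z\in X^{**}$ eventually belongs to $Z_F$, so $S$ is linear. It fixes the points of $X$, and $Sz_0=x_0$. For each pair $(g,z)$ we eventually have $g^{**}(L_{F,\varepsilon}z)\le g^{**}(z)$, and this inequality passes to $S$ because $g^{**}$ is $w^*$-lsc. This proves (3.6).

Now consider the maps $p:J\to X$, with $J\subset X^{**}$, for which the compact set

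$$\mathcal S_p:=\{S\in\mathcal S:S|_J=p\}$$

is non-empty, and order them by extension. The empty map is one of them. By compactness, so is the union of any chain. Zorn's lemma gives a maximal one, $p:J\to X$.

Take $S\in\mathcal S_p$ and $z\in X^{**}$. By (3.6) there is $S'\in\mathcal S$ with $S'Sz\in X$. As $S'$ fixes the values of $p$, we have $S'S\in\mathcal S_p$. Maximality then forces $z\in J$. Thus $J=X^{**}$, and $p$ is a $\mathcal G$-projection. □

### 3.3 The main result

**Theorem 1** *Let $X$ be a separable Banach space and let $\mathcal G\subset\Gamma(X)$ contain the norm. The following statements are equivalent:*

(i) *Every $\mathcal G$-problem, with arbitrary $I$ and $T$, has the min-sup property.*

(ii) *$\inf(P)=\sup(Q)$ whenever $f\equiv0$ and the constraints of $(P)$ form a countable network $\mathcal G$-system.*

(iii) *On the solution set of any consistent countable network $\mathcal G$-system, every function*

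$$x\mapsto\sum_{k\in\mathbb N}\theta_k\|x_{p_k}-x_{q_k}\|,\quad\text{with }p_k,q_k\in I,\ \ \theta_k\ge0,\ \ \sum_k\theta_k(\rho_{p_k}+\rho_{q_k})<+\infty,$$

*attains its infimum.*

(iv) *Every finitely consistent countable network $\mathcal G$-system is consistent.*

(v) *There is a linear projection $\Pi$ of $X^{**}$ onto $X$ such that $g\circ\Pi\le g^{**}$ for all $g\in\mathcal G$.*

*Proof* Lemmas 2 and 3 give (iv) ⇒ (v), Proposition 1 gives (v) ⇒ (i), and (1.1) gives (i) ⇒ (ii).

To prove (v) ⇒ (iii), extend the system and the objective to $(X^{**})^I$ by taking biconjugates term by term. The extended solution set is compact and contains the original one, and the extended objective is lsc. Let $z$ be a minimizer. Then $(\Pi z_i)_{i\in I}$ solves the original system and has no larger objective value, so it is optimal.

It remains to show that each of (ii) and (iii) implies (iv). Let the system $\sigma$ in (3.1) be countable and finitely consistent. Add unknowns $y_t$, $t\in T$, bounded by $\|y_t\|\le\rho_{i_t}+2\rho_{j_t}$, and consider the network system $\sigma'$ with inequalities

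$$g_t\big(\beta_t(y_t-x_{j_t})-a_t\big)\le r_t,\quad t\in T.$$

Each inequality of $\sigma$ has a solution in $C$. So there are $d_t\in X$ with $\|d_t\|\le\rho_{i_t}+\rho_{j_t}$ and $g_t(\beta_td_t-a_t)\le r_t$.

Given a finite set $S\subset T$, take $x\in C$ satisfying the inequalities of $\sigma$ indexed by $S$. Put $y_t:=x_{i_t}$ for $t\in S$, and $y_t:=x_{j_t}+d_t$ otherwise. This shows that

$$\text{for each finite }S\subset T,\ \ \sigma'\text{ has a solution with }y_t=x_{i_t}\text{ for all }t\in S.\tag{3.7}$$

Assume (ii). Let $(P)$ have objective zero, and let its constraints be $\sigma'$ together with $\|y_t-x_{i_t}\|\le0$, $t\in T$. The points in (3.7) lie in the domains of all the constraint functions, and they give $\sup(Q)\le0$. Hence $(P)$ is consistent, and so is $\sigma$.

Assume (iii). Choose $\theta_t>0$ with $\sum_t\theta_t(\rho_{i_t}+\rho_{j_t})<+\infty$. By (3.7), the infimum of $\sum_t\theta_t\|y_t-x_{i_t}\|$ over the solutions of $\sigma'$ is zero. At a minimizer we have $y_t=x_{i_t}$ for all $t$, so $x$ solves $\sigma$. □

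*Remark 1* Under (v) one has $g(x)=\min\{g^{**}(z):\Pi z=x\}$ for all $g\in\mathcal G$. Every $\mathcal G$-problem is then the image, under one and the same linear map applied to each unknown, of a problem on a compact set. Statement (iii) involves neither a dual problem nor an inconsistent system. In the spirit of James' theorem, the existence of minimizers alone forces this structure.

*Remark 2* The implication (v) ⇒ (i) holds in every Banach space. Separability is used in both Lemma 2 and Lemma 3, and we do not know whether (iv) ⇒ (v) holds without it.

## 4 Applications

### 4.1 Spaces not containing $\ell_1$

In these spaces the situation of Example 3 cannot occur, and the compactness hypothesis of [9] is necessary for a suitable topology on $X$ itself.

**Corollary 1** *Let $X$ be separable with no subspace isomorphic to $\ell_1$. The statements of Theorem 1 hold if and only if $X$ is isometrically the dual of a Banach space $Y$ and every $g\in\mathcal G$ is $\sigma(X,Y)$-lsc.*

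*Proof* Sufficiency is Example 1. Conversely, let $\Pi$ be as in (v). We show that $\ker\Pi$ is $w^*$-closed, by an argument due to Godefroy (see [10]). It uses two facts about separable spaces not containing $\ell_1$. Each $z\in X^{**}$ is of the first Baire class on $(B_{X^*},w^*)$ [20]. Each point in the $w^*$-closure of a bounded subset of $X^{**}$ is the $w^*$-limit of a sequence from that subset [3].

If $z\in\ker\Pi$, then $\operatorname{dist}(a,\mathbb Rz)=\|a\|$ for all $a\in X$. Thus $B_{X^*}\cap\ker z$ norms $X$, and so it is $w^*$-dense in $B_{X^*}$. It is also a $G_\delta$ set.

Let $z$ be the $w^*$-limit of a sequence in $\ker\Pi$. By Baire's theorem, $z$ and $z-\Pi z$ vanish on a common dense subset of $B_{X^*}$. Since $\Pi z$ is $w^*$-continuous, $\Pi z=0$. Hence $\ker\Pi\cap B_{X^{**}}$ is $w^*$-closed. By the Krein–Šmulian theorem, $\ker\Pi=Y^\perp$ for a closed subspace $Y$ of $X^*$.

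Now $X$ is isometric to $X^{**}/Y^\perp=Y^*$, and $\Pi$ is the restriction to $Y$. For $g\in\mathcal G$, each set

$$[g\le r]\cap\rho B_X=\Pi\big([g^{**}\le r]\cap\rho B_{X^{**}}\big)$$

is $\sigma(X,Y)$-compact. By the Krein–Šmulian theorem again, $[g\le r]$ is $\sigma(X,Y)$-closed. □

### 4.2 Nonlinear retractions and invariant means

We say that $X$ is *1-complemented* in $Z$ if there is a projection of $Z$ onto $X$ of norm at most one. An *invariant 1-mean* on $\mathbb Z$ with values in $X$ is a translation invariant linear map $M:\ell_\infty(\mathbb Z,X)\to X$, with $\|M\|\le1$, which sends each constant function to its value.

**Corollary 2** *For a separable Banach space $X$, the following statements are equivalent:*

(a) *$X$ is 1-complemented in $X^{**}$.*

(b) *$X$ is 1-complemented in every separable subspace of $X^{**}$ containing it.*

(c) *There is a nonexpansive map $R:X^{**}\to X$ with $R(z+a)=R(z)+a$ for all $z\in X^{**}$ and $a\in X$.*

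(d) *There is an invariant 1-mean on $\mathbb Z$ with values in $X$.*

*Proof* Clearly (a) implies (b) and (c). To get (d), take a scalar invariant mean $\mu$ on $\mathbb Z$. Send $u\in\ell_\infty(\mathbb Z,X)$ to the element $x^*\mapsto\mu(x^*\circ u)$ of $X^{**}$, and then project onto $X$.

For the converses, we verify statement (iv) of Theorem 1 with $\mathcal G=\{\|\cdot\|\}$. Let $\sigma$ be a finitely consistent countable network system. For $k\ge0$, let $x^k\in C$ satisfy its first $k$ inequalities. A cluster point $z$ of $(x^k)$ in $\widehat C$ solves $\sigma$ in the bidual.

Under (b), we obtain a solution in $X^I$ by projecting the $z_i$. Under (c), the point $(R(z_i)-R(0))_{i\in I}$ is a solution, because it lies in $C$ and

$$\|\beta(R(z_i)-R(z_j))-a\|=\beta\|R(z_i)-R(z_j+a/\beta)\|\le\|\beta(z_i-z_j)-a\|.$$

Assume (d). If $u$ has finite support, a sum of $n$ disjoint translates of $u$ has the same norm as $u$. So $n\|Mu\|\le\|u\|$ for all $n$, and $Mu=0$. It follows that $\|Mu\|\le\limsup_{|k|\to\infty}\|u_k\|$ for every bounded $u$. Therefore $x_i:=M\big((x_i^{|k|})_{k\in\mathbb Z}\big)$, $i\in I$, solves $\sigma$. □

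*Remark 3* Goucher and Kania [13] give the equivalence of (a) and (d) under the metric approximation property, and ask what happens for general separable spaces. Corollary 2 answers this for means of norm one. It does not cover means of larger norm.

*Remark 4* The implication (b) ⇒ (a) fails if the constant 1 is replaced by 2. Indeed, $c_0$ is the range of a projection of norm at most 2 in every separable space containing it, but it is not complemented in $\ell_\infty$ [21].

## 5 Problems with finitely many unknowns

In this section $\mathcal G=\{\|\cdot\|\}$, and we speak of *norm problems*. The number of constraints remains arbitrary.

Our examples are kernels of quotient maps, as in Lindenstrauss [17]. The decomposition of the bidual in the next proof is a standard one (see [15, Chap. IV]).

**Lemma 4** *Let $U$ be the $\ell_1$-sum of a sequence of reflexive spaces, let $E$ be a Banach space, and let $\varphi:U\to E$ be linear with $\|\varphi\|\le1$. Assume that each subspace $F\subset E$ of dimension at most $n$ admits a linear map $\tau_F:F\to U$ with $\|\tau_F\|\le1$ and $\varphi\tau_F=\mathrm{id}_F$. Then every norm problem with $n$ unknowns in $X:=\ker\varphi$ has the min-sup property.*

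*Proof* Let $\pi_m$ be the natural projection of $U$ onto its first $m$ summands. By reflexivity, $\pi_m^{**}$ takes values in $U$. Also,

$$\|z\|=\|\pi_m^{**}z\|+\|z-\pi_m^{**}z\|,\qquad z\in U^{**}.$$

The vectors $\pi_m^{**}z$ are thus the truncations of a single element $\Lambda z\in U$. The map $\Lambda$ is linear, it fixes $U$, and $\|z\|=\|\Lambda z\|+\|z-\Lambda z\|$.

Identify $X^{**}$ isometrically with $X^{\perp\perp}\subset\ker\varphi^{**}$. For $z\in X^{**}$ we have $\varphi\Lambda z=-\varphi^{**}(z-\Lambda z)$, and hence $\|\varphi\Lambda z\|\le\|z-\Lambda z\|$.

Let $Z=X+\operatorname{span}\{z_1,\dots,z_n\}\subset X^{**}$. The space $F:=\varphi\Lambda(Z)$ has dimension at most $n$. The formula

$$Lz:=\Lambda z-\tau_F\varphi\Lambda z$$

defines a projection of $Z$ onto $X$, and $\|Lz\|\le\|\Lambda z\|+\|z-\Lambda z\|=\|z\|$. Proposition 1 now applies. □

**Theorem 2** *There is a separable Banach space $X$ in which every norm problem with finitely many unknowns has the min-sup property, although there is no bounded projection of $X^{**}$ onto $X$. Consequently, the statements of Theorem 1 fail for every equivalent norm on $X$.*

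*Proof* Let $W$ be a separable reflexive space with an uncomplemented closed subspace $N$; one can take $W=\ell_4$ [18]. Let $q:W\to E:=W/N$ be the quotient map. For $k\in\mathbb N$, let $W_k$ be $W$ with the equivalent norm $\max\{\|qw\|,\|w\|/k\}$. Put

$$U:=\Big(\bigoplus_{k\in\mathbb N}W_k\Big)_{\ell_1},\qquad\varphi(u):=\sum_kqu_k,\qquad X:=\ker\varphi.$$

A finite dimensional subspace $F\subset E$ has a linear lifting to $W$, of norm at most $k$ for some $k$. Regarded as a map $\tau_F$ into the summand $W_k$, this lifting has norm at most one. So Lemma 4 applies for every $n$.

Suppose that $\Pi:X^{**}\to X$ is a bounded projection. Fix an ultrafilter on the finite dimensional subspaces of $E$ which refines the order filter, and define

$$Ju:=w^*\text{-}\lim_F\,(u-\tau_F\varphi u)\in X^{**},\qquad u\in U.$$

The map $J$ is linear, it fixes $X$, and $\|J\|\le2$. Hence $\mathrm{id}_U-\Pi J$ vanishes on $\ker\varphi$. It therefore equals $\tau\varphi$ for a bounded linear map $\tau:E\to U$, and $\varphi\tau=\mathrm{id}_E$.

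We claim that $\|\tau-\pi_m\tau\|\to0$. Otherwise we can choose inductively $e_j\in B_E$ and norm one functionals $u_j^*\in U^*$, supported by pairwise disjoint finite sets of coordinates, such that $\inf_j\langle u_j^*,\tau e_j\rangle>0$. Then $e\mapsto(\langle u_j^*,\tau e\rangle)_j$ is a bounded non-compact operator from the reflexive space $E$ into $\ell_1$. This contradicts Schur's theorem.

So $\varphi\pi_m\tau$ is invertible on $E$ for large $m$. Since $\varphi\pi_mu=q(u_1+\dots+u_m)$, the map $q$ has a bounded linear right inverse. Then $N$ is complemented in $W$, a contradiction. □

*Remark 5* With one unknown and $f\equiv0$, the min-sup property implies that every family of closed balls with the finite intersection property has a common point. Whether this forces $X$ to be 1-complemented in $X^{**}$ is a question going back to Lindenstrauss [16] (see also [1,11]). By Theorem 2, the answer is negative even if the hypothesis is extended to any finite number of unknowns. By Theorem 1, for separable spaces it becomes positive with countably many.

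The last result shows that the finite levels are all different.

**Theorem 3** *For each $n\ge1$ there is a Banach space $X$ isomorphic to $\ell_1$ in which every norm problem with $n$ unknowns has the min-sup property, while some norm problem with $n+1$ unknowns satisfies $\sup(Q)=0$ and $\inf(P)=+\infty$.*

*Proof* Let $E$ be the Euclidean space $\mathbb R^{n+1}$. In the tensor product of $E$ with the symmetric matrices of order $n+1$, consider the symmetric compact convex set

$$K:=\operatorname{co}\{e\otimes\nu\nu^\top:\ e,\nu\in E,\ \|e\|\le1,\ \|\nu\|=1,\ \nu\perp e\}.$$

Let $W$ be the span of $K$, normed so that $K$ is its unit ball. The formula $q(e\otimes A):=(\operatorname{tr}A)e$ defines a linear map $q:W\to E$ with $\|q\|\le1$. Each hyperplane $\nu^\perp$, with $\|\nu\|=1$, has the lifting $e\mapsto e\otimes\nu\nu^\top$, of norm one. However,

$$q\text{ has no linear right inverse of norm at most one.}\tag{5.1}$$

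Indeed, let $\tau$ be such an inverse and let $\|e\|=1$. Write $\tau e$ as a convex combination of generators of $K$, and apply $q$. The strict convexity of $E$ gives

$$\tau e=e\otimes A(e),\qquad\operatorname{tr}A(e)=1,\qquad A(e)e=0.$$

By homogeneity, this holds for all $e\neq0$. The additivity of $\tau$ yields $A(e)=A(e')$ for linearly independent $e,e'$, so $A$ is constant. It then annihilates $E$ and has trace one, which is impossible.

Put $c_k:=k/(k+1)$, and define

$$U:=W\oplus_1\ell_1(E),\qquad\varphi\big(w,(e_k)\big):=qw+\sum_kc_ke_k,\qquad X:=\ker\varphi.$$

The space $U$ is isomorphic to $\ell_1$ and $X$ has finite codimension in it, so $X$ is isomorphic to $\ell_1$. Lemma 4 gives the assertion on $n$ unknowns.

Let $\tau_ke\in U$ have the entry $e/c_k$ in the $k$-th copy of $E$, and zeros elsewhere. Then $\varphi\tau_k=\mathrm{id}_E$. Identify $x\in X^{n+1}$ with the linear map $L:E\to X$ given by $Le:=e\cdot x$. Consider the norm problem with $f\equiv0$, $\rho_i=4$, and constraints

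$$\|Le-(\tau_1-\tau_k)e\|\le2\|e\|/c_k,\qquad e\in E,\ k\in\mathbb N.$$

The map $L=\tau_1-\tau_m$ respects the bounds and satisfies all the constraints with $k\le m$. Hence $\sup(Q)=0$.

Suppose that some $L$ is feasible, and put $\tau:=\tau_1-L$. Then $\varphi\tau=\mathrm{id}_E$ and

$$\|e\|+\|\tau e\|=\lim_k\|\tau_ke-\tau e\|\le2\|e\|,\qquad e\in E.$$

Writing $\tau e=(w,(e_k))$, we obtain

$$\|w\|+\sum_k\|e_k\|\le\|e\|=\|\varphi\tau e\|\le\|w\|+\sum_kc_k\|e_k\|.$$

As $c_k<1$, all the $e_k$ vanish. So $\tau$ maps $E$ into $W$ and contradicts (5.1). Therefore $\inf(P)=+\infty$. □
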